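# A Short Proof of the Complexity and Core Set Bounds for Minimum-Volume Enclosing Axis-Aligned Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $m$ points in $\mathbb R^n$ and $\epsilon>0$, an algorithm of Kumar and Yıldırım finds an enclosing axis-aligned ellipsoid whose volume is within a factor $1+\epsilon$ of the minimum. They proved that the number of iterations and the size of the resulting core set are $O(n\log n+n^3/\eta)$, where $\eta=(1+\epsilon)^{2/n}-1$. We give a short, self-contained proof based on two applications of the arithmetic-geometric mean inequality and one telescoping sum. With no change to the algorithm, it yields the stronger bound of $2n\log(2n)+32n/\eta$ iterations for every $\epsilon>0$.

**Keywords** Axis-aligned ellipsoids · Core sets · Frank-Wolfe algorithm · Iteration complexity

## 1 Introduction

Axis-aligned ellipsoids serve as bounding regions in computer graphics, since they are cheap to store and to test for intersection [1]. They have also been proposed in machine learning as a compromise between balls and general ellipsoids [2]. There, one wants both a tight ellipsoid and a small subset of the data, called a core set, that certifies its quality.

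Let $\mathcal S=\{x^1,\dots,x^m\}\subset\mathbb R^n$ and $\epsilon>0$, and set

$$\eta:=(1+\epsilon)^{2/n}-1 .$$

An axis-aligned ellipsoid containing $\mathcal S$ is a *$(1+\epsilon)$-approximation* if its volume is at most $1+\epsilon$ times that of every other such ellipsoid. The main theorem of Kumar and Yıldırım [2, Theorems 4.1–4.3] states that their algorithm finds one in

$$O\big(n(\log n+n^2/\eta)\big)\tag{1}$$

iterations and $O(mn^2(\log n+n^2/\eta))$ arithmetic operations, and that it returns a core set whose size is also bounded by (1). In this paper, we prove all three assertions for the same algorithm, with $n^2/\eta$ replaced by $1/\eta$.

The algorithm is of Frank-Wolfe type [3] and descends from methods for general ellipsoids [4, 5]. Its analysis in [2] uses Lagrangian duality, the Löwner-John theorem, and seven further lemmas. These study a line search through its derivatives, introduce a second error measure, separate large errors from small ones, and count the iterations needed for each halving of the error.

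The closest later work is that of Cong and Liu [6], who improved the bounds by changing the step size, using derivatives of the line search function up to the fourth order. (This description rests on our recollection of the abstract of [6]; we have not had access to the text.) Nesterov [7] studied the related problem of rounding sign-invariant sets by diagonal ellipsoids. There are also general analyses of Frank-Wolfe methods based on self-concordance [8, 9], with their own step size rules. That of Zhao and Freund [9] gives essentially $O(n^2/\epsilon)$ iterations for log-determinant problems. We therefore claim no novelty for this order of magnitude. Our contribution is the proof, which applies to the original step size.

As in Khachiyan's analysis [4], we compare the gain in one iteration with the remaining gap. Three observations shorten the argument.

- A bound in each separate coordinate controls the initial error, so the Löwner-John theorem is not needed.
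- The inequality $\prod_j(1+t_j)\ge 1+\sum_j t_j$ for $t_j\ge0$ reduces the gain to a comparison of an arithmetic mean with a geometric mean. No line search has to be studied and no derivative is taken.
- After the gap is shifted by $\eta$, a single telescoping sum bounds the stopping time, with no cases or phases.

Two of the devices we use are standard: proving weak duality by the arithmetic-geometric mean (AM-GM) inequality (see, e.g., [10]), and telescoping the reciprocals of a gap (see, e.g., [11]). No result from the references is assumed.

Section 2 sets up the problem and gives a lower bound on the volume. Section 3 treats the initialization. Section 4 states and analyzes the algorithm, and Sect. 5 concludes.

## 2 Optimization Formulation

We work under the following assumption, which is weaker than the requirement in [2] that $\mathcal S$ affinely span $\mathbb R^n$.

**Assumption 2.1** No coordinate is constant on $\mathcal S$.

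Logarithms are natural, and $O(\cdot)$ estimates refer to $n\ge2$. (For $n=1$, the algorithm returns the optimal interval without iterating.) An axis-aligned ellipsoid and its volume, normalized by that of the unit ball, are given by

$$\mathcal E=\Big\{x\in\mathbb R^n:\sum_{j=1}^n d_j(x_j-c_j)^2\le1\Big\},\qquad \operatorname{vol}\mathcal E=\prod_{j=1}^n d_j^{-1/2},\tag{2}$$

where $d_1,\dots,d_n>0$. For $\mathcal X\subseteq\mathcal S$, let $V(\mathcal X)$ be the infimum of $\operatorname{vol}\mathcal E$ over all such $\mathcal E\supseteq\mathcal X$. We seek $\mathcal E\supseteq\mathcal S$ with $\operatorname{vol}\mathcal E\le(1+\epsilon)V(\mathcal S)$.

A probability vector $\sigma\in\mathbb R^m$ gives the $j$th coordinate the mean and variance

$$v_j(\sigma):=\sum_{i=1}^m\sigma_ix^i_j,\qquad s_j(\sigma):=\sum_{i=1}^m\sigma_i\big(x^i_j-v_j(\sigma)\big)^2 .$$

Expanding the square gives the usual identity

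$$\sum_{i=1}^m\sigma_i(x^i_j-t)^2=s_j(\sigma)+\big(v_j(\sigma)-t\big)^2,\qquad t\in\mathbb R.\tag{3}$$

If all the variances are positive, we define

$$q_\sigma(x):=\frac1n\sum_{j=1}^n\frac{(x_j-v_j(\sigma))^2}{s_j(\sigma)},\qquad \mathcal E(\sigma):=\{x:q_\sigma(x)\le1\}.$$

By (2), this trial ellipsoid satisfies

$$\big(\operatorname{vol}\mathcal E(\sigma)\big)^2=n^n\prod_{j=1}^n s_j(\sigma).\tag{4}$$

**Lemma 2.1** *Suppose that $\sigma$ has positive variances and that $\mathcal X\subseteq\mathcal S$ contains every $x^i$ with $\sigma_i>0$. Then $\operatorname{vol}\mathcal E(\sigma)\le V(\mathcal X)$.*

*Proof* Let $\mathcal E\supseteq\mathcal X$ be as in (2). Average its defining inequality with the weights $\sigma_i$, and then apply (3), AM-GM, and (4):

$$1\ \ge\ \sum_{j=1}^n d_js_j(\sigma)\ \ge\ n\Big(\prod_{j=1}^n d_js_j(\sigma)\Big)^{1/n}=\Big(\frac{\operatorname{vol}\mathcal E(\sigma)}{\operatorname{vol}\mathcal E}\Big)^{2/n}.\qquad\square$$

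## 3 Initial Volume Approximation

The initialization is that of [2]. For each coordinate, choose one point of $\mathcal S$ that maximizes it and one that minimizes it. Let $\mathcal X_0$ be the set of chosen points, so that $|\mathcal X_0|\le2n$, and let $\sigma^0$ be the uniform distribution on $\mathcal X_0$.

As in [2, Lemma 4.2], we bound a maximum by a sum. Doing so one coordinate at a time makes the bound valid on all of $\mathcal S$.

**Lemma 3.1** *All variances of $\sigma^0$ are positive, and $q_{\sigma^0}(x)\le2n$ for every $x\in\mathcal S$.*

*Proof* For $x\in\mathcal S$, the number $x_j$ lies between the $j$th coordinates of two points of $\mathcal X_0$. One of these two coordinates is at least as far from $v_j(\sigma^0)$ as $x_j$ is. Hence

$$\big(x_j-v_j(\sigma^0)\big)^2\le\sum_{y\in\mathcal X_0}\big(y_j-v_j(\sigma^0)\big)^2=|\mathcal X_0|\,s_j(\sigma^0)\le2n\,s_j(\sigma^0).$$

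By Assumption 2.1, the left side is positive for some $x\in\mathcal S$, so $s_j(\sigma^0)>0$. Divide by $n\,s_j(\sigma^0)$ and sum over $j$. □

## 4 Algorithm

We restate Algorithm 4.1 of [2] in the present notation. Here $e^i$ is the $i$th unit vector of $\mathbb R^m$, and ties are broken arbitrarily.

**Algorithm 4.1** The Kumar-Yıldırım algorithm

- Step 0. Input: $\mathcal S$ and $\epsilon>0$.
- Step 1. Form $\mathcal X_0$ and $\sigma^0$ as in Sect. 3. Set $\mathcal X\leftarrow\mathcal X_0$ and $k\leftarrow0$.
- Step 2. Choose $i_k\in\arg\max_i q_{\sigma^k}(x^i)$ and set $\epsilon_k\leftarrow q_{\sigma^k}(x^{i_k})-1$.
- Step 3. If $\epsilon_k\le\eta$, return $\mathcal X$ and $\mathcal E:=\{x:q_{\sigma^k}(x)\le1+\epsilon_k\}$.
- Step 4. Set $\beta_k\leftarrow\dfrac{\epsilon_k}{(n+1)(1+\epsilon_k)}$ and $\sigma^{k+1}\leftarrow(1-\beta_k)\sigma^k+\beta_ke^{i_k}$.
- Step 5. Set $\mathcal X\leftarrow\mathcal X\cup\{x^{i_k}\}$ and $k\leftarrow k+1$, and go to Step 2.

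An *iteration* is an execution of Steps 4 and 5. We write $\mathcal E_k:=\mathcal E(\sigma^k)$.

### 4.1 Analysis of the Algorithm

We first bound the gain in one iteration. The lemma also shows, by induction from Lemma 3.1, that the algorithm is well defined.

**Lemma 4.1** *If iteration $k$ is performed, then all variances of $\sigma^{k+1}$ are positive and*

$$2\log\frac{\operatorname{vol}\mathcal E_{k+1}}{\operatorname{vol}\mathcal E_k}\ \ge\ \Big(\frac{\epsilon_k}{2+\epsilon_k}\Big)^2.$$

*Proof* Write $\beta:=\beta_k\in(0,1)$, $r:=1+\epsilon_k$, $s_j:=s_j(\sigma^k)$, and $z_j:=x^{i_k}_j-v_j(\sigma^k)$, so that $\sum_jz_j^2/s_j=nr$. The $j$th mean moves by $\beta z_j$. Thus (3), applied to $\sigma^{k+1}$ with $t=v_j(\sigma^k)$, gives

$$s_j(\sigma^{k+1})=(1-\beta)s_j+\beta z_j^2-\beta^2z_j^2=(1-\beta)(s_j+\beta z_j^2)>0.$$

Let $a:=(nr+1)/(n+1)$. The choice of $\beta$ gives $1-\beta=a/r$ and $1+\beta nr=a$. By (4),

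$$\Big(\frac{\operatorname{vol}\mathcal E_{k+1}}{\operatorname{vol}\mathcal E_k}\Big)^2=(1-\beta)^n\prod_{j=1}^n\Big(1+\frac{\beta z_j^2}{s_j}\Big)\ \ge\ (1-\beta)^n(1+\beta nr)=\frac{a^{n+1}}{r^n}\ \ge\ \frac{(r+1)^2}{4r}.\tag{5}$$

The first inequality follows by expanding the product. The second is AM-GM, because $a$ is the average of $n-1$ copies of $r$ and two copies of $(r+1)/2$. Since $\log y\ge1-1/y$, the logarithm of the right side of (5) is at least

$$1-\frac{4r}{(r+1)^2}=\Big(\frac{r-1}{r+1}\Big)^2=\Big(\frac{\epsilon_k}{2+\epsilon_k}\Big)^2.\qquad\square$$

The iteration bound now follows by summation.

**Theorem 4.1** *For every $\epsilon>0$, Algorithm 4.1 stops after at most*

$$2n\log(2n)+\frac{32n}{\eta}$$

*iterations, and its output $\mathcal E$ is a $(1+\epsilon)$-approximation.*

*Proof* The ellipsoid $\{x:q_{\sigma^k}(x)\le1+\epsilon_k\}$ contains $\mathcal S$ and has volume $(1+\epsilon_k)^{n/2}\operatorname{vol}\mathcal E_k$. Together with Lemma 2.1, this shows that the shifted gap

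$$h_k:=\eta+\frac2n\log\frac{V(\mathcal S)}{\operatorname{vol}\mathcal E_k}$$

satisfies

$$\eta\le h_k\le\eta+\log(1+\epsilon_k).\tag{6}$$

Suppose that iteration $k$ is performed. Then $\eta<\epsilon_k$, so (6) and Lemma 4.1 give $0<h_{k+1}<h_k\le2\epsilon_k$. Therefore

$$\Big(1+\frac2{\epsilon_k}\Big)^2\le2+\frac8{\epsilon_k^2}\le2+\frac{32}{h_kh_{k+1}}.$$

The left side in Lemma 4.1 equals $n(h_k-h_{k+1})$, and hence

$$1\le n(h_k-h_{k+1})\Big(1+\frac2{\epsilon_k}\Big)^2\le2n(h_k-h_{k+1})+32n\Big(\frac1{h_{k+1}}-\frac1{h_k}\Big).$$

If iterations $0,\dots,K-1$ are performed, adding these inequalities yields

$$K\le2n(h_0-h_K)+\frac{32n}{h_K}\le2n\log(2n)+\frac{32n}{\eta},$$

since $h_K\ge\eta$ and $h_0\le\eta+\log(2n)$ by (6) and Lemma 3.1. In particular, the algorithm stops.

At the final index $K$, we have $\epsilon_K\le\eta$, and $\sigma^K$ is supported on $\mathcal X$. The output contains $\mathcal S$ by construction, and Lemma 2.1 gives

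$$\operatorname{vol}\mathcal E\le(1+\eta)^{n/2}\operatorname{vol}\mathcal E_K=(1+\epsilon)\operatorname{vol}\mathcal E_K\le(1+\epsilon)V(\mathcal X)\le(1+\epsilon)V(\mathcal S).\tag{7}$$

Thus $\mathcal E$ is a $(1+\epsilon)$-approximation. □

The operation count and the core set property are immediate consequences.

**Theorem 4.2** *Algorithm 4.1 uses $O(mn^2(\log n+1/\eta))$ arithmetic operations.*

*Proof* Step 1 takes $O(mn)$ operations. So does each pass through Steps 2–5, even if the means and variances are computed from their definitions. Theorem 4.1 bounds the number of passes. □

**Theorem 4.3** *The returned set $\mathcal X$ has at most $2n+2n\log(2n)+32n/\eta$ points, and it is a core set in the sense that*

$$V(\mathcal X)\le V(\mathcal S)\le\operatorname{vol}\mathcal E\le(1+\epsilon)V(\mathcal X).$$

*Proof* The set starts with at most $2n$ points and gains at most one per iteration. The volume inequalities follow from $\mathcal X\subseteq\mathcal S\subseteq\mathcal E$ and (7). □

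**Remark 4.1** Since $1/\eta\le n^2/\eta$, these theorems imply Theorems 4.1–4.3 of [2] for all $\epsilon>0$. For $\epsilon\in(0,1)$, we have $\eta\ge(2/n)\log(1+\epsilon)\ge\epsilon/n$. We then obtain $O(mn^3/\epsilon)$ operations and a core set of size $O(n^2/\epsilon)$, where [2] gives $O(mn^5/\epsilon)$ and $O(n^4/\epsilon)$.

### 4.2 Explanation of the Smaller Core Set Size

Two examples in [2, Sect. 4.2] show that certain inequalities in the original analysis can be tight. They do not conflict with our bounds.

The gain in an iteration depends on the numbers $t_j:=\beta z_j^2/s_j$ through the product $\prod_j(1+t_j)$ in (5). The analysis in [2] retains only the largest $t_j$, whereas (5) retains their sum. The largest term can be $n$ times smaller than the sum, and the estimate of the gain is quadratic in it. This accounts for the factor $n^2$.

Example 4.2 of [2] exhibits exactly this situation, with all $t_j$ equal. For a given sum, however, equal terms maximize the product, so the true gain is then as large as possible. The gain is smallest when only one $t_j$ is nonzero, as in Example 4.1 of [2], and in that case the first inequality in (5) is an equality.

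## 5 Concluding Remarks

We have derived the complexity and core set theorems of Kumar and Yıldırım, in a stronger form, from three elementary lemmas and one summation. The step size enters only through Lemma 4.1. Consequently, Theorems 4.1 and 4.3 remain valid for any step toward $e^{i_k}$ that increases the trial volume at least as much as $\beta_k$ does. This includes the exact line search considered in [2].
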